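# Minimax Exponents for Importance Measures of Multivariate Continuous Treatments with Known Marginal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning which covariates modify the effect of a mixture of exposures is a central goal in environmental health. Shin et al. (2024) proposed an importance measure for this purpose and attached to it the convergence rate of their outcome regression, $f(X)+g(W)+h(X,W)$. We determine how far that rate can be improved. We assume Gaussian outcomes, Hölder smooth components, strong positivity, and heterogeneity bounded away from zero. The law of the covariates and the law of the exposures are known, and the risk is the worst case over a class of such laws that allows gaps in the support. When the dependence between covariates and exposures is unknown, we find the exact minimax exponent for all smoothness levels. It has seven regimes. The optimal rate is always polynomially faster than the regression rate and polynomially slower than its square. In one regime it is determined entirely by the two main effects, although both cancel from the estimand, and it corresponds to the percolation threshold of a bipartite graph formed by the sample. We also find the exact exponent when the joint law of covariates and exposures is known and no interaction term involves all covariates.

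## 1. Introduction

A basic question about exposure to several pollutants is which characteristics make a population more susceptible to them. Shin et al. (2024) address it with the multivariate treatment effect variable importance measure (MTE-VIM), which extends the binary treatment summaries of Levy et al. (2021) and Hines et al. (2022). They split the outcome regression into a main effect $f$ of the covariates, a main effect $g$ of the exposures, and an interaction $h$. Their posterior contracts at the slowest of the three nonparametric rates, and they remark that the MTE-VIM inherits this rate. However, the MTE-VIM is a scalar that involves neither main effect. One could hope for a faster rate that does not depend on $f$ or $g$.

Related questions have been studied extensively for binary treatments. Gao and Han (2020), Kennedy et al. (2024) and Liu and Neykov (2026) quantify how a rough baseline regression slows the estimation of conditional effects, and Hou and Li (2026) show that the covariate design matters as well. For continuous treatments, Bonvini and Kennedy (2022) apply the higher order influence functions of Robins et al. (2008) to dose-response curves. Chen and Gao (2025) find the minimax rate for integrals of a regression function over a submanifold, including nonlinear integrals under smoothness restrictions. Their work is relevant because the MTE-VIM is anchored at a single exposure level. Unknown designs have also been studied for variance estimation (Shen et al., 2020; Aronow and Lopatto, 2026) and for prediction in additive models (Ferrere et al., 2026).

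These results do not give the rate for the MTE-VIM. With a binary treatment, the main effect of treatment is a single number. With continuous exposures it is a second unknown function, and it must be removed together with the first. In this paper we show that the two interfere with each other, and we compute the resulting exponent for Gaussian outcomes, Hölder classes, strong positivity, nonvanishing heterogeneity and known marginal laws. The main tool is a pair of two-way tables whose interactions differ but whose moments agree along every small tree. The dependence between covariates and exposures in these tables can be arbitrarily weak. An iterative estimator attains the same exponent.

## 2. Estimands of Interest

We observe $n$ independent copies of $(Y,Z)$, where $Z=(X,W)$ consists of covariates $X\in[0,1)^p$, $p\ge2$, and exposures $W\in[0,1)^q$. Let $\mu(z)=E(Y\mid Z=z)$ and fix a reference exposure $w_0$. Under SUTVA, positivity and unconfoundedness, the conditional effect of $w$ relative to $w_0$ is $\tau(x,w)=\mu(x,w)-\mu(x,w_0)$. The total heterogeneity and the population MTE-VIM of Shin et al. (2024) are
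$$\phi=E_W\operatorname{Var}_X\{\tau(X,W)\},\qquad \psi_j=1-\frac{E_W\operatorname{Var}_{X_{-j}}[E_{X_j\mid X_{-j}}\tau(X,W)]}{\phi},$$
where $X$ and $W$ are drawn independently from their laws $P_X$ and $P_W$.

For a function $u(x,w)$, let $T_0u$ be $u(x,w)-u(x,w_0)$ minus its mean over $X$. Let $T_ju$ be the same difference minus its conditional mean over $X_j$ given $X_{-j}$. With norms in $L^2(P_X\otimes P_W)$,
$$\phi=\|T_0\mu\|^2,\qquad \psi_j=\|T_j\mu\|^2/\|T_0\mu\|^2.$$
Both operators annihilate functions of $x$ alone and functions of $w$ alone.

## 3. Estimation Issues

### 3.1 The Model and the Covariate Distribution

Fix $\alpha_x,\alpha_w,\alpha_h>0$, integers $1\le d_x,s\le p$ and $1\le d_w,r\le q$, and any $B>1$. Fix also a constant $L$ that is sufficiently large in terms of the dimensions and smoothness indices. We call the following Condition A.

- **(A1)** $Y\mid Z\sim N\{f(X)+g(W)+h(X,W),1\}$.
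- **(A2)** The function $f$ is a sum of $\alpha_x$-Hölder terms, one for each set of $d_x$ covariates. The function $g$ is a sum of $\alpha_w$-Hölder terms, one for each set of $d_w$ exposures. The function $h$ is a sum of $\alpha_h$-Hölder terms, one for each choice of $s$ covariates and $r$ exposures. All Hölder norms are at most $L$.
- **(A3)** The law $\nu_i$ of each coordinate of $Z$ has density at most $L$. Each dyadic interval $I$ has mass zero or at least $|I|/L$, and those containing the corresponding coordinate of $w_0$ have positive mass.
- **(A4)** The law $P$ of $Z$ has a density $\pi\in[1/B,B]$ with respect to $\nu=\bigotimes_i\nu_i$.
- **(A5)** $\phi\ge1/L$.

Terms in (A2) may vanish, so sparse components with unknown active coordinates are included. The additive interaction model of Shin et al. (2024) has $s=1$ and $r=q$. Condition (A3) holds for uniform coordinates, and no smoothness is imposed on $\pi$.

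Some information about $P_X$ is needed before any uniform rate for $\mu$ can be transferred to $\psi_j$.

**Proposition 1.** *Under Condition A with $P_X$ unknown, the minimax mean absolute error for $\psi_j$ is at least $(1-1/B)^2/4$ for every $n$, even if $\mu$ is known.*

We therefore give the analyst $P_X$ and $P_W$, and leave their coupling unknown.

### 3.2 Estimation of MTE-VIM

Define the ratios of dimension to smoothness
$$a_f=d_x/\alpha_x,\qquad a_g=d_w/\alpha_w,\qquad b=s/\alpha_h,\qquad c=r/\alpha_h.$$
For a target accuracy $\delta$, set $\ell_f=\lceil\alpha_x^{-1}\log_2(1/\delta)\rceil$, and define $\ell_g,\ell_h$ in the same way from $\alpha_w,\alpha_h$. Let $\mathcal F,\mathcal G,\mathcal H$ be the spaces of sums as in (A2) whose terms are piecewise polynomial on dyadic cubes of side $2^{-\ell_f},2^{-\ell_g},2^{-\ell_h}$, respectively. The degree in each coordinate is at most $\lceil\max(\alpha_x,\alpha_w,\alpha_h)\rceil$.

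Suppose that $a_f\ge a_g$. Otherwise, use $(\mathcal G,P_W)$ in place of $(\mathcal F,P_X)$ below. Let $\mathcal U$ be the $L^2(\nu)$-orthogonal complement of $\mathcal F$ in $\mathcal F+\mathcal G+\mathcal H$. Let the vector $e(z)$ be an orthonormal basis of $\mathcal U$, and identify functions in $\mathcal U$ with their coefficients. Let $\Pi(x,x')$ be the kernel of the $L^2(P_X)$ projection onto $\mathcal F$. Starting at $u_0=0$, and using a fresh batch of $m$ observations at each step, set
$$u_{t+1}=u_t+\frac{1}{Bm(m-1)}\sum_{i\ne i'}e(Z_i)\Big[Y_i-u_t(Z_i)-\Pi(X_i,X_{i'})\{Y_{i'}-u_t(Z_{i'})\}\Big].\tag{1}$$
The correction in (1) is a second order $U$-statistic of the kind used by Robins et al. (2008). It removes $f$ without estimating it, so the dimension of $\mathcal F$ may exceed $n$.

We run (1) for $O(\log n)$ steps on each half of the sample to obtain $\hat u$ and $\hat u'$, and we report
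$$\hat\psi_j=\frac{\langle T_j\hat u,T_j\hat u'\rangle}{\max\{\langle T_0\hat u,T_0\hat u'\rangle,1/L\}}.\tag{2}$$

## 4. Minimax rates

Let $\mathcal R_n^{\rm obs}=\inf_{\hat\psi}\sup E|\hat\psi-\psi_j|$, where the supremum is over all laws satisfying Condition A and $\hat\psi$ may use $P_X$ and $P_W$. Define $\mathcal R_n^{\rm exp}$ in the same way when $\hat\psi$ may use the joint law $P$, as in a designed experiment. Proofs are in the appendices.

**Theorem 1.** *Let $K=c+\max(2,b)$ and*
$$\kappa_{\rm obs}=\max\Big\{K,\ \frac{K+a_f}{2},\ \frac{K+a_g}{2},\ \frac{a_f+a_g}{2}\Big\}.$$
*Under Condition A there is a constant $C$ such that, for every $\varepsilon>0$ and all sufficiently large $n$,*
$$n^{-1/\kappa_{\rm obs}-\varepsilon}\le\mathcal R_n^{\rm obs}\le C(n/\log n)^{-1/\kappa_{\rm obs}}.$$
*The upper bound is attained by (2). The lower bound holds even when the covariates are mutually independent and the exposures are mutually independent.*

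**Theorem 2.** *Let $s<p$ and $\kappa_{\rm exp}=\max\{2+c,\ 1+b/4+c/2\}$. Under Condition A there is a constant $C$ such that, for every $\varepsilon>0$ and all sufficiently large $n$,*
$$n^{-1/\kappa_{\rm exp}-\varepsilon}\le\mathcal R_n^{\rm exp}\le C(\log n)^2\,n^{-1/\kappa_{\rm exp}}.$$

Up to logarithms, the rate in Theorem 1 of Shin et al. (2024), with $d_h=s+r$, is $n^{-1/\kappa_0}$, where $\kappa_0=2+\max(a_f,a_g,b+c)$. Comparing terms gives
$$\kappa_0/2<\kappa_{\rm obs}<\kappa_0.$$
Thus their rate for $\psi_j$ can always be improved by a power of $n$, but it can never be squared. Our proofs show that errors of the stated size occur with probability at least $1/2-o(1)$. Applying this to the posterior median shows that no prior gives uniform contraction at a polynomially faster rate.

The term $(a_f+a_g)/2$ has an informal interpretation. Resolving the main effects to accuracy $\delta$ takes about $\delta^{-a_f}$ covariate cells and $\delta^{-a_g}$ exposure cells. Each observation is an edge joining one cell of each kind, as in two-way fixed effects models (Abowd et al., 1999). Both main effects cancel in an alternating sum around a cycle, and cycles appear when $n^2\asymp\delta^{-a_f-a_g}$. The proof shows that no procedure succeeds polynomially below this threshold, even by exploiting the known marginals and the known noise distribution.

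The terms $(K+a_f)/2$ and $(K+a_g)/2$ have analogues for binary treatments (Gao and Han, 2020; Kennedy et al., 2024). The term $2+c$ is the cost of anchoring at $w_0$, and it agrees with the rate of Chen and Gao (2025). By Theorem 2, when the design is known and $s<p$, that exponent is attainable for the MTE-VIM exactly when $s\le4\alpha_h+2r$. Formally setting $r=0$ gives the elbow of Bickel and Ritov (1988).

## 5. Implications for air pollution mixtures

The Medicare analysis of Shin et al. (2024) has twelve covariates and seven exposures. The table evaluates the exponents for $d_x=12$, $d_w=r=7$ and $s=1$, at illustrative smoothness levels. An exponent $\kappa$ corresponds to $\delta^{-\kappa+o(1)}$ observations for accuracy $\delta$.

| $(\alpha_x,\alpha_w,\alpha_h)$ | $\kappa_0$ | $\kappa_{\rm obs}$ | Largest term | $\kappa_{\rm exp}$ |
|---|---|---|---|---|
| $(4,4,4)$ | 5 | 3.75 | $K$ | 3.75 |
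| $(2,2,2)$ | 8 | 5.75 | $(K+a_f)/2$ | 5.5 |
| $(1,2,2)$ | 14 | 8.75 | $(K+a_f)/2$ | 5.5 |
| $(1,1,2)$ | 14 | 9.5 | $(a_f+a_g)/2$ | 5.5 |

The last two rows differ only in the smoothness of $g$. This changes neither the regression exponent nor the experimental one, yet it makes the observational problem polynomially harder.

## 6. Discussion

We have found the best worst-case exponent for the MTE-VIM under Condition A with known marginal laws. The main effects do not affect it in an experiment. They can determine it in an observational study, however close $B$ is to one.

The results have several limitations. The bounds match in the exponent only, and the estimators use the smoothness indices. The least favorable marginal laws depend on $n$ and have gaps in their support, as in Kennedy et al. (2024), so we do not claim the lower bounds for a fixed law such as the uniform. A smooth generalized propensity score may permit faster rates. The lower bounds remain valid when the marginal laws are unknown, but they need not be sharp in that case.

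## Appendix A. Proof of the upper bounds

Implicit constants depend only on the parameters of Condition A. Suprema are over the points all of whose dyadic boxes have positive $\nu$-mass. This set has full measure and contains $(x,w_0)$ for almost every $x$.

On a dyadic interval $I$ of positive mass, the conditional law of $\nu_i$, rescaled to $[0,1)$, has density at most $L^2$. A polynomial of bounded degree can be small relative to its maximum only on a set of small Lebesgue measure. Hence such polynomials satisfy
$$\sup_I u^2\lesssim\nu_i(I)^{-1}\int_Iu^2\,d\nu_i.\tag{3}$$

The univariate piecewise polynomial spaces are nested, and we regard the constants as level $-1$. There is therefore an orthonormal product basis of $L^2(\nu)$ in which $\mathcal F,\mathcal G,\mathcal H$ are coordinate subspaces. By (3), the sums of squares of their basis functions are uniformly $O(\delta^{-a_f})$, $O(\delta^{-a_g})$ and $O(\delta^{-b-c})$. By Taylor's theorem, $\mu$ is uniformly within $O(\delta)$ of $\mathcal F+\mathcal G+\mathcal H$.

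Let $T$ be $T_0$ or $T_j$. On $\mathcal H$, the map $u\mapsto u(\cdot,w_0)$ has rank $O(\delta^{-b})$, and its squared norm is $O(\delta^{-c})$ by (3). Also, $\dim\mathcal H\lesssim\delta^{-b-c}$ and $T$ annihilates $\mathcal F$ and $\mathcal G$. Consequently, on $\mathcal F+\mathcal G+\mathcal H$,
$$\|T\|_{\rm op}^2\lesssim\delta^{-c},\qquad\|T\|_{\rm HS}^2\lesssim\delta^{-b-c}.\tag{4}$$

We need a stability bound of the type that Huang (2003) proved for splines.

**Lemma A.1.** *Let $\mathcal V$ be a sum of a bounded number of tensor products of the univariate spaces above. The projections onto $\mathcal V$ in $L^2(P)$ and in $L^2(\nu)$ are bounded in the supremum norm, uniformly in the levels.*

*Proof.* It suffices to treat $P$, since $\nu$ is the case $\pi=1$. In each coordinate, order the levels that occur, including $-1$, and take successive orthogonal differences in $L^2(\nu_i)$. This gives $\mathcal V=\bigoplus_{\lambda\in\mathcal I}D_\lambda$, where $\mathcal I$ is a downward closed set of multi-indices of bounded size.

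A $\lambda$-box is a dyadic box of positive mass with the levels indexed by $\lambda$, where level $-1$ gives the whole interval. Write $\|\cdot\|_C$ for the root mean square under $\nu$ conditioned on $C$. Let $u=\sum_\gamma u_\gamma$, with $u_\gamma\in D_\gamma$, be the projection of a function bounded by one. We show by induction on $\lambda\in\mathcal I$ that $\|u_\gamma\|_C\lesssim1$ for every $\gamma$ and every $\lambda$-box $C$.

If $\gamma\not\ge\lambda$, let $C'\supset C$ be the $(\lambda\wedge\gamma)$-box. In each coordinate where the boxes differ, $u_\gamma$ is a polynomial on the side of $C'$. By (3) and induction, $\|u_\gamma\|_C\lesssim\|u_\gamma\|_{C'}\lesssim1$.

The remaining sum $u^+=\sum_{\gamma\ge\lambda}u_\gamma$ satisfies $1_Cu^+\in\mathcal V$. The normal equation for this function, with (A4), gives $\|u^+\|_C\lesssim1+\|u-u^+\|_C\lesssim1$. The summands of $u^+$ are $\nu$-orthogonal on $C$, because multiplication by the indicator of a side of $C$ preserves every univariate space of that level or finer. This completes the induction. Taking $\gamma=\lambda$ and applying (3) bounds each $\|u_\lambda\|_\infty$. ∎

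**Upper bound in Theorem 1.** Write the $L^2(P)$ projection of $\mu$ onto $\mathcal F\oplus\mathcal U$ as $f^*+u^*$. Lemma A.1 gives $\|\mu-f^*-u^*\|_\infty\lesssim\delta$ and $\|u^*\|_\infty\lesssim1$. In particular, $\|T(u^*-\mu)\|\lesssim\delta$.

Let $S$ be the $L^2(P)$ Gram matrix of $(I-\Pi)e$. Since $u^\top Su=\min_{f\in\mathcal F}\|u-f\|_P^2$, its eigenvalues lie in $[1/B,B]$. By (1),
$$E(u_{t+1}\mid u_t)=u_t+S(u^*-u_t)/B.$$
Therefore $\|Eu_t-u^*\|_\nu\lesssim\rho^t$, where $\rho=1-B^{-2}$.

Put $V=m^{-1}+\delta^{-a_f}m^{-2}$, $D=\delta^{-a_g}+\delta^{-b-c}$ and $\gamma_t=\|\operatorname{Cov}(u_t)\|_{\rm op}$. Then
$$M_t:=1+\sup_zE\,u_t(z)^2\lesssim1+D\rho^{2t}+D\gamma_t.$$

Fix a unit vector $v\in\mathcal U$. In direction $v$, the first order part of (1) has expected conditional variance $O(M_t/m)$. The second order part has kernel $v(Z)\Pi(X,X')\{Y'-u_t(Z')\}$. Its second moment is $O(M_t\delta^{-a_f})$, because $\int\Pi(x,\cdot)^2dP_X=\Pi(x,x)\lesssim\delta^{-a_f}$. Its conditional means given one observation are
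$$(\Pi v)(X')\{Y'-u_t(Z')\}\qquad\text{and}\qquad v(Z)\,\{\Pi(\mu-u_t)\}(X).$$
Both have second moment $O(M_t)$. For the latter we use Minkowski's inequality and $\sup_x\int|\Pi(x,\cdot)|\,dP_X\lesssim1$, which follows from Lemma A.1. The variance formula for $U$-statistics now gives
$$\gamma_{t+1}\le\rho^2\gamma_t+CV(1+D\rho^{2t}+D\gamma_t).$$

Take $\delta=C_0m^{-1/\kappa_{\rm obs}}$. Since $a_g\le(a_f+a_g)/2$ and $b+c\le K$, a large $C_0$ ensures that $V\le\delta^K$ and $CVD\le\rho-\rho^2$. Then $\gamma_t\lesssim V+\rho^t$. Choose $t=\lceil C_1\log n\rceil$ with $C_1$ large, and $m=\lfloor n/(2t)\rfloor$. We obtain $\gamma_t\lesssim\delta^K$ and $\|T(E\hat u-\mu)\|\lesssim\delta$.

It follows that $\langle T\hat u,T\hat u'\rangle$ has bias $O(\delta)$. By independence and (4), its variance is at most a constant times
$$\gamma_t\|T\|_{\rm op}^2+\gamma_t^2\|T\|_{\rm op}^2\|T\|_{\rm HS}^2\lesssim\delta^{K-c}+\delta^{2K-b-2c}\lesssim\delta^2.$$
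By (A5), the ratio (2) has mean absolute error $O(\delta)$. ∎

**Upper bound in Theorem 2.** Let $\mathcal H_\ell$ be the interaction space at level $\ell$. For $\ell\ge0$, let $\mu_\ell$ be the $L^2(\nu)$ projection of $\mu$ onto $\mathcal H_\ell\ominus\mathcal H_{\ell-1}$. These projections map each main effect to a function of the same variable. Lemma A.1 therefore gives $T\mu=\sum_\ell T\mu_\ell$ with $\|T\mu_\ell\|\lesssim2^{-\ell\alpha_h}$.

On each half of the sample, average the basis functions against $Y/\pi(Z)$. This gives independent unbiased estimates $\hat\mu_\ell,\hat\mu'_\ell$ whose covariances have operator norm $O(1/n)$. With $\delta=n^{-1/\kappa_{\rm exp}}$, estimate $\|T\mu\|^2$ by
$$\sum_{\ell+\ell'\le\ell_h}\langle T\hat\mu_\ell,T\hat\mu'_{\ell'}\rangle.$$
The bias is $O(\delta\log n)$. For $\ell\le\ell'$, apply the Hilbert–Schmidt bound in (4) at level $\ell$ and the operator bound at both levels. The variance of the corresponding term is at most a constant times
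$$2^{r\ell'}/n+2^{(s+r)\ell+r\ell'}/n^2\lesssim\delta^{-c}/n+\delta^{-c-b/2}/n^2\lesssim\delta^2.$$
The case $\ell>\ell'$ is symmetric. Sum the $O(\log^2n)$ standard deviations and form the ratio as in (2). ∎

## Appendix B. Tables with matching moments

Fix an integer $M\ge1$. A *table* has finitely many rows $u$ and columns $v$, with colors $\sigma_u,\sigma_v\in\{0,1\}$ and real values $\xi_u,\xi_v$. It also has a real parameter $\theta$ and weights $A(u,v)\ge0$ with $d(u)=\sum_vA(u,v)>0$. Writing $y(u,v)=\xi_u+\xi_v+\theta\sigma_u\sigma_v$, we require
$$\sum_{u:\sigma_u=i}A(u,v)\,y(u,v)^k=\frac1{2(M+1)}\sum_{l=0}^Ml^k\qquad\text{for all }v,\ i\in\{0,1\},\ 0\le k\le M.\tag{5}$$
A table is *null* if $\theta=0$.

A *pattern* $G$ is a connected bipartite multigraph with colored row and column vertices and between $1$ and $M$ edges. Each edge $e$ has a label $k_e\in\{0,\dots,M\}$. Define
$$\Phi_G=\sum\ \prod_eA(u_e,v_e)\,y(u_e,v_e)^{k_e}\prod_{\text{row vertices }i}d(u_i)^{1-\deg i},$$
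where the sum is over all color-preserving maps from the vertices of $G$ to the rows and columns of the table. Finally, let $\Gamma=\sum_v(2\sigma_v-1)\xi_v$.

**Lemma B.1.** *Let $\eta>0$. For each of (a) and (b) there are two tables on the same colored rows and columns with the stated property. They have $R$ columns of each color, where $R$ is a power of two, and both satisfy $|2RA(u,v)/d(u)-1|\le\eta$.*

*(a) $\theta=0\ne\theta'$, and $\Phi_G=\Phi'_G$ for every pattern that is a tree.*

*(b) Both tables are null, $\Gamma\ne\Gamma'$, and $\Phi_G=\Phi'_G$ for every pattern.*

The use of disjoint unions to obtain a derivative of full rank follows Erdős, Lovász and Spencer (1979).

*Proof.* In case (a), let $\Psi$ be the vector of all $\Phi_G$ with $G$ a tree. In case (b), let $\Psi$ consist of all $\Phi_G$, followed by $\Gamma$. In both cases $\Psi$ is additive over disjoint unions of tables with a common $\theta$. Let $\mathcal L$ be the linear span of the derivatives of $\Psi$ along all $C^1$ curves of null tables, where each curve has fixed colored rows and columns.

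*Step 1. In case (a), $\mathcal L$ contains the derivative of $\Psi$ along any $C^1$ curve of tables with positive weights, even if $\theta$ varies.*

Form a covering table with rows $(u,i)$ and columns $(v,i)$, for $i\in\mathbb Z/(M+1)\mathbb Z$. Colors, values and $\theta$ are inherited. Join $(u,i)$ to $(v,i+\sigma_u\sigma_v)$ by an edge of weight $A(u,v)$, and give all other pairs weight zero. Then (5) holds. Each map from a tree has exactly $M+1$ lifts, so the cover has moment vector $(M+1)\Psi$.

Let $S$ be a set of rows of the cover. Split each row outside $S$ into one row for each of its edges, keeping colors, values and weights. This preserves (5). Call the resulting moment vector $\Psi^S$.

Each coordinate of $\Psi^S$ is a sum over the maps of $G$ into the cover that send edges to edges. A row vertex of degree $k$ mapped to $u\in S$ contributes the factor $d(u)^{1-k}$. If it is mapped outside $S$, it contributes $A(e)^{1-k}$ when all its edges go to one edge $e$, and zero otherwise. Since $G$ has at most $M$ row vertices, $\Psi^S$ is a multilinear polynomial of degree at most $M$ in the indicators $1\{u\in S\}$. By Möbius inversion, its value at the full set of rows is a linear combination of its values at sets with $|S|\le M$. The coefficients are constant along the curve.

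Suppose that $|S|\le M$. A simple cycle in the split table uses only rows in $S$, so it has at most $2M$ edges. The alternating sum of $\sigma_u\sigma_v$ around it is divisible by $M+1$ and has absolute value at most $M$. It is therefore zero. Hence there are numbers $\beta_u,\beta_v$, constant along the curve, such that $\sigma_u\sigma_v=\beta_u+\beta_v$ on every edge of the split table. Replacing $\xi$ by $\xi+\theta\beta$ gives a curve of null tables with the same $\Psi^S$. This proves Step 1.

*Step 2. In case (b), $(0,\dots,0,1)\in\mathcal L$.*

Call a null table *standard* if, for each color, it has $M+1$ rows with values $0,\dots,M$, all column values are zero, and all weights are $1/\{2(M+1)\}$. Take a standard table with a single column of color one. Increase the column value and decrease all row values at unit speed. This changes $\Gamma$ and leaves every $y(u,v)$ fixed.

*Step 3. A rational family of full rank.*

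Choose finitely many curves of null tables whose derivatives at time zero span $\mathcal L$. Take their disjoint union with one standard table. Give the standard table enough columns, and at least one, so that the union has $R$ columns of each color for a power of two $R$.

On these rows and columns, let $z$ collect all column values, together with the values and weights of all rows outside the standard table. Keep the values of the standard rows fixed. Given $(z,\theta)$, equation (5) determines the weights of the standard rows through Vandermonde systems with nodes $l+\xi_v+\theta i\sigma_v$, $0\le l\le M$. The determinants are nonzero constants, so these weights are polynomials in $(z,\theta)$.

Allowing weights of either sign, $\Psi(z,\theta)$ is thus a rational function, defined wherever all $d(u)\ne0$. Let $Q$ be a linear projection onto $\mathcal L$. At the disjoint union, moving along one chosen curve at a time shows that $Q\,\partial_z\Psi(z,0)$ maps onto $\mathcal L$. Some maximal minor is therefore a nonzero rational function, and surjectivity holds for a dense set of $z$.

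*Step 4. Conclusion.*

Let $z^*$ have all column values zero and all free weights equal to a small positive constant. At $(z^*,0)$, all weights are positive and do not depend on the column, so $2RA(u,v)/d(u)=1$. On a small ball around this point, the tables have positive weights and satisfy the required bound.

On this ball, all derivatives of $\Psi$ lie in $\mathcal L$. This follows from Step 1 in case (a). It holds by definition in case (b), where we keep $\theta=0$. Thus $\Psi$ takes values in a translate of $\mathcal L$, and $Q\Psi$ determines $\Psi$.

Choose $(z,0)$ in the ball with $Q\,\partial_z\Psi$ surjective. In case (a), the implicit function theorem gives $\Psi(z',\theta')=\Psi(z,0)$ for some small $\theta'\ne0$ and a nearby $z'$. In case (b), the submersion theorem and Step 2 give a nearby $z'$ at which only the last coordinate of $\Psi$ has changed. ∎

## Appendix C. Proof of the lower bound in Theorem 1

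### C.1 Common construction

By symmetry, take $j=1$. We treat the seven terms of $\kappa_{\rm obs}$ separately. Fix a positive $\kappa$ smaller than the term under consideration, and set $\delta=n^{-1/\kappa}$ and $\vartheta=\delta/\log n$. Fix $\eta>0$ with $[1-2\eta,1+2\eta]\subset[1/B,B]$. The integer $M$ will be large but independent of $n$. Constants may now depend on $\kappa,\eta,M$.

In every coordinate, freeze the binary digits in positions $2$, $\ell_f+1$, $\ell_g+1$ and $\ell_h+1$. Set them to zero for covariates and to the digits of $w_0$ for exposures. Under $\nu=\nu_X\otimes\nu_W$, all other digits are independent fair bits. Then (A3) holds for $L\ge16$.

An *$f$-cell* specifies the first $\ell_f$ digits of $x_1,\dots,x_{d_x}$. A *$g$-cell* specifies the first $\ell_g$ digits of $w_1,\dots,w_{d_w}$. An *$h$-cell* specifies the first $\ell_h$ digits of $x_1,\dots,x_s,w_1,\dots,w_r$. Their numbers are of order $\delta^{-a_f}$, $\delta^{-a_g}$ and $\delta^{-b-c}$.

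Freezing digit $\ell+1$ separates the cells of level $\ell$ by gaps of width $2^{-\ell-1}$. Using smooth cutoffs, a function that is constant on these cells and bounded by $t$ extends with $\alpha$-Hölder norm $O(t2^{\ell\alpha})$. In particular, cellwise constant perturbations of $f$, $g$ or $h$ of size $O(\vartheta)$ have Hölder norm $o(1)$.

Let $\chi_i=\pm1$ encode the first digit of $x_i$. Let $\omega\in\{0,1\}$ indicate that the first digit of $w_1$ differs from that of $w_{01}$. We use $\mu=h_0+\Delta$, where $h_0=(\chi_1+\chi_2)\omega$, and we subtract the known $h_0$ from the outcomes. At $h_0$ we have $\phi=1$ and $\psi_1=1/2$. If $\Delta=O(\vartheta)$, then (A5) holds, and expanding the ratio gives
$$\psi_1=\tfrac12+\Lambda(\Delta)+O(\vartheta^2),\qquad\Lambda(\Delta)=E_\nu\big[(\chi_1-\chi_2)\,\omega\,\{\Delta(X,W)-\Delta(X,w_0)\}\big].$$

For each term we construct two priors on $(\pi,\Delta)$, both with marginals $\nu_X$ and $\nu_W$. The mixture laws of the sample will be at total variation distance $o(1)$. Under the two priors, $\Lambda(\Delta)$ will be within $o_P(\vartheta)$ of two numbers whose distance is of order $\vartheta$. An estimator defines a test by selecting the nearer value of $\psi_1$. Under one of the priors, its error is therefore at least a constant times $\vartheta$ with probability at least $1/2-o(1)$. Letting $\kappa$ approach the term proves the bound.

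We use three facts.

**(F1)** The functional $\Lambda$ vanishes on main effects. It gives the $h$-cells weights of size $O(\delta^b)$ with bounded absolute sum. Hence, if $O(\vartheta)$ values on the $h$-cells are independent across groups of bounded size, their contribution to $\Lambda$ has variance $o(\vartheta^2)$.

**(F2)** Suppose that $|\pi-1|\le\eta$, one marginal of $\pi$ is correct, and the density $\pi_2$ of the other satisfies $E\int(\pi_2-1)^2d\nu=o(1/n)$. Then $\pi+1-\pi_2$ has both marginals correct and satisfies (A4). The replacement has expected Kullback–Leibler cost $o(1)$ for the whole sample, so it changes the mixture by $o(1)$ in total variation.

**(F3)** The $N(t,1)$ density differs from its Taylor polynomial of degree $M$ in $t$ by $O(|t|^{M+1})$ in $L^1$. We take $M$ large enough that $n\vartheta^{M+1}\to0$. Making this replacement for all observations then changes the joint density by $o(1)$ in $L^1$. This use of moment matching is familiar from variance estimation (Wang et al., 2008).

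### C.2 The term $2+c$

Let $J_0$ be the cell of level $\ell_h$ in the first $r$ exposures that contains $w_0$. Let $J_1$ be another such cell in $\{\omega=0\}$. Put $t(z)=\chi_1(1_{J_0}-1_{J_1})$, so that $\Lambda(t)=-1/2$. Take $\pi=1$ and $\Delta=\pm\vartheta t$. The Kullback–Leibler divergence is $O(n\delta^{2+c})=o(1)$.

### C.3 The terms $(2+c+a)/2$, for $a\in\{a_f,a_g\}$

We may assume that $a>2+c$, since otherwise C.2 suffices. Use the $f$-cells if $a=a_f$ and the $g$-cells otherwise. Their number $N$ satisfies $n/N\to0$.

Let $\xi$ be uniform on $[-1,1]$. For a small fixed $\theta>0$, there is an odd polynomial $\gamma$ of degree at most $M$, with $|\gamma|\le\eta$ on $[-1,1]$, such that
$$E\{1+\gamma(\xi)\}(\xi+\theta)^k=0\qquad\text{for all odd }k\le M.\tag{6}$$
Indeed, (6) is a linear system in the coefficients of $\gamma$. At $\theta=0$, its matrix is an invertible Gram matrix and its solution is zero.

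Give each cell an independent copy of $\xi$, and take $\pi=1+t\gamma(\xi)$ and $\Delta=\pm\vartheta(\xi+\theta t)$. Then $\Lambda=\mp\vartheta\theta/2$. The marginal of the variable that defines the cells is correct, because $t$ integrates to zero in the other variable. The other marginal density is an average of $N$ independent bounded terms with mean one, so (F2) applies.

The $Z_i$ have the same law under both priors. Given the $Z_i$, the cells are independent and are of three kinds.

1. A cell with one observation contributes total variation $O(\vartheta^{M+1})$, by (6), symmetry and (F3).
2. A cell in which every observation has $t=0$ contributes nothing, by the symmetry of $\xi$.
3. Any other cell with $m$ observations contributes Kullback–Leibler divergence $O(m\vartheta^2)$, by convexity.

The expected number of observations in cells of the third kind is $O(n^2\delta^{a+c})$. The total variation is thus $O\{n\vartheta^{M+1}+(n^2\delta^{2+a+c})^{1/2}\}=o(1)$.

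### C.4 The term $b+c$

We extrapolate polynomials to zero, as in the unseen species problem (Wu and Yang, 2019). Choose distinct $\lambda_0,\dots,\lambda_M\in[1-\eta,1+\eta]$. Let the Lagrange weights $\beta_i$ satisfy $\sum_i\beta_iQ(\lambda_i)=Q(0)$ for all polynomials $Q$ of degree at most $M$.

Group the $h$-cells into quadruples by flipping the first digits of $x_1$ and $w_1$. Independently in each quadruple, draw $i$ with probability $|\beta_i|/\|\beta\|_1$. Set $\pi=\lambda_i$ where $\chi_1(2\omega-1)=1$, and $\pi=2-\lambda_i$ elsewhere. Both marginals are correct. Set $\Delta=\pm\vartheta\operatorname{sign}(\beta_i)$ on the cell with $\chi_1=\omega=1$, and $\Delta=0$ on the other three. Then $E\Lambda=\pm\vartheta/(4\|\beta\|_1)$, and (F1) gives concentration.

Suppose that a quadruple has $m_1$ observations where $\pi=\lambda_i$ and $m_2$ elsewhere, with $m_1+m_2\le M$. The difference between its two mixture likelihoods is a multiple of $\sum_i\beta_i\lambda_i^{m_1}(2-\lambda_i)^{m_2}$. This sum vanishes if $m_1\ge1$, and the multiplier vanishes if $m_1=0$. The probability that some quadruple has more than $M$ observations is $O\{n(n\delta^{b+c})^M\}$, which is $o(1)$ for large $M$.

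### C.5 The terms $(a_f+a_g)/2$ and $(b+c+a)/2$, for $a\in\{a_f,a_g\}$

**The priors.** There are two cases.

- For $(a_f+a_g)/2$, use Lemma B.1(a). The *row cells* are the $f$-cells if $a_f\ge a_g$ and the $g$-cells otherwise. The *column cells* are the cells of the other main effect.
- For $(b+c+a)/2$, use Lemma B.1(b). By C.4 we may assume that $a>b+c$. The row cells are those of the main effect corresponding to $a$, and the column cells are the $h$-cells.

Call the variable that defines the row cells, either $X$ or $W$, the *row variable*. Assign the color $(1+\chi_1)/2$ to $X$ and the color $\omega$ to $W$. Row cells take their color from the row variable, and column cells take theirs from the other variable.

Partition the column cells into *blocks* of $R$ cells of each color, so that the cells of a block agree in all the digits of the row variable that they specify. This is possible for large $n$ because $R$ is a power of two. A *stratum* is a value of the digits specified by both row and column cells. Let there be $N$ row cells, $N'$ blocks and $J$ strata, so that $J=1$ in case (a). In both cases, our choice of $\kappa$ makes
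$$\zeta=\max\{n/N,\ n^2/(NN')\}$$
tend to zero at a polynomial rate.

Under the first prior, every stratum uses the first table. Under the second prior, the second table is used everywhere in case (a). In case (b), it is used in the strata whose row color is one, and the first table is used in the others.

Independently, assign each row cell a table row $u$ of its color with probability $d(u)/R$. These probabilities sum to one by (5). Assign each block an independent, uniformly random, color-preserving bijection to the table columns. Set
$$\pi=2RA(u,v)/d(u),\qquad\Delta=\vartheta\,y(u,v).$$
Averaging over a block shows that the marginal of the row variable is correct. Given the column assignments, (5) with $k=0$ shows that the other marginal density is an average of $N$ independent bounded terms with mean one. Hence (F2) applies.

In case (a), $\Lambda$ equals $0$ under the first prior and $\vartheta\theta'/4$ under the second. In case (b), the prior means of $\Lambda$ differ by $\vartheta(\Gamma'-\Gamma)/(4R)$, and (F1) gives concentration.

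**The sample graph.** Regard each observation as an edge between its row cell and its block. Delete every row cell of degree one, together with its edge. Call the sample *good* if each remaining component has at most $M$ edges and, in case (a), is a tree.

Given $\pi$, an observation joins a specified row cell and block in the same stratum with probability at most $2J/(NN')$. The expected number of connected subgraphs with $m\le M+2$ edges, $i$ row cells and $k$ blocks is therefore at most a constant times
$$n^mJ\Big(\frac NJ\Big)^i\Big(\frac{N'}J\Big)^k\Big(\frac J{NN'}\Big)^m=J\Big(\frac nN\Big)^{m-2i}\Big(\frac{n^2}{NN'}\Big)^i\Big(\frac{N'}J\Big)^{i+k-m}.\tag{7}$$

A remaining component with more than $M$ edges contains a connected subgraph with $M+1$ or $M+2$ edges in which every row cell has degree at least two. To find one, grow a subgraph by adding either one edge at an existing row cell or a new row cell with two edges. For this subgraph, $m\ge2i$ and $i+k-m\le1$. Thus (7) is at most $N'\zeta^{M/2}$, which is $o(1)$ for large $M$.

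In case (a), a cycle, including a double edge, has $m=2i=2k$ and $J=1$. Then (7) is at most $\zeta$. The sample is therefore good with probability $1-o(1)$ under both priors.

**Equality on good samples.** Replace the Gaussian densities as in (F3), and fix a good sample. For a row cell of degree one, averaging over its table row gives a factor that depends on neither the column assignment nor the table. This is the purpose of (5).

The rest of the mixture density factors over components, each of which lies in one stratum. Each factor is a linear combination, with coefficients that do not depend on the table, of the moments
$$E\prod_e\frac{2RA(u_e,v_e)}{d(u_e)}\,y(u_e,v_e)^{k_e},\qquad0\le k_e\le M.$$
Up to a constant, such a moment is a sum of the form that defines $\Phi_G$, with one restriction: distinct column cells in the same block receive distinct table columns.

Inclusion–exclusion removes the restriction. It expresses the moment as a fixed linear combination of products of the $\Phi_G$. The patterns that occur are the components of graphs obtained by identifying some column cells of the same block and color.

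In case (b), all of these agree between the two tables. In case (a), every such graph is a forest, since a cycle in it would project to a closed trail in the tree of row cells and blocks. So they agree in that case too. The modified mixture densities coincide on good samples, and the total variation is $o(1)$. This completes the proof of Theorem 1. ∎

## Appendix D. Proofs of the remaining lower bounds

**Lower bound in Theorem 2.** Section C.2 has $\pi=1$, so it gives the term $2+c$. For the other term, fix $\kappa<1+b/4+c/2$ and keep the notation of C.1. Let $\ell=\lceil\ell_h/2\rceil$, freeze only digits $2$ and $\ell+1$, and take $\pi=1$. Let $J$ be the cell of level $\ell$ in the first $r$ exposures that contains $w_0$.

Under hypothesis $i\in\{1,2\}$, use the $s$ covariates $x_i,x_3,\dots,x_{s+1}$, which exist because $s<p$. Let $\chi'=\pm1$ encode the third digit of $x_i$. Let $I$ record all other digits of these covariates up to position $\ell$. With independent random signs $\xi_I$, set $\Delta=\sqrt\vartheta\,\xi_I\chi'1_J$. Its Hölder norm is $o(1)$.

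The function $T_0\Delta$ is orthogonal to $\chi_1\omega$ and $\chi_2\omega$, and it has squared norm $v=\vartheta\{1-\nu(J)\}$. Moreover, $T_1\Delta=T_0\Delta$ if $i=1$, and $T_1\Delta=0$ if $i=2$. The two values of $\psi_1$ differ by $v/(1+v)\asymp\vartheta$.

Compare each mixture with independent sampling from the law under which $Y-h_0$ is an equal mixture of $N(\pm\sqrt\vartheta,1)$ on $J$ and is $N(0,1)$ elsewhere. The likelihood ratio of one observation is $1+\xi_I\chi'1_J\tanh\{\sqrt\vartheta(Y-h_0)\}$. There are $N\asymp\delta^{-b/2}$ values of $I$. For some $0\le\beta\lesssim\vartheta\delta^{(b+c)/2}$ and an independent copy $\xi'$ of the signs, the second moment of the mixture likelihood ratio is
$$E\Big(1+\beta\sum_I\xi_I\xi'_I\Big)^n\le\exp(n^2N\beta^2/2)=\exp\{O(n^2\delta^{2+b/2+c})\}\to1.$$
Both mixtures are thus within $o(1)$ of the same law in total variation, and the argument of C.1 applies. ∎

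**Proof of Proposition 1.** Freeze only digit $2$, take $\mu=h_0$, and let $\eta=1-1/B$. For $\ell\ge2$, let $I$ record the first $\ell$ digits of $x_2$, and let $\chi'=\pm1$ encode its next digit. Compare $\pi=1$ with $\pi=1+\eta\chi_1\xi_I\chi'$, where the $\xi_I$ are independent random signs.

Both laws satisfy Condition A with $\phi=1$. The values of $\psi_1$ are $1/2$ and $(1-\eta^2)/2$. The mixture densities agree unless two observations share a value of $I$. For fixed $n$, that event has vanishing probability as $\ell\to\infty$. The minimax risk is therefore at least half of the separation, which is $\eta^2/4$. ∎
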